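\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ind}{\mathbf 1}
\newcommand{\db}{\bar d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ex}{ex}

\title{A sharp Otter-type threshold for aligning non-uniform hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two random hypergraphs are correlated through a hidden permutation of their vertices, and the task is to detect the correlation and recover the permutation. For sparse graphs, efficient algorithms are known when the squared edge correlation exceeds Otter's constant $\alpha\approx0.338$, and low-degree polynomials fail below it. We determine the corresponding threshold for hypergraphs made of several layers, each with its own hyperedge size, density, correlation and noisy labels. The threshold is $\kappa=1$, where $\kappa$ is the growth rate of a weighted count of hypertrees.

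When $\kappa>1$, correlation is detected in time $n^{1+o(1)}$. If the degrees also exceed a constant, then in time $n^{2+o(1)}$ we match almost all vertices without a single error, and we recover the whole permutation down to the information-theoretic limit. When $\kappa<1$, tests that have degree $n^{c/\log d}$ in one hypergraph fail, even if they depend arbitrarily on the other; here $d$ bounds the mean degrees. In particular, layers that are individually below the threshold can be aligned together as soon as their squared correlations sum to more than $1/e$. The algorithm rests on a recursion that squares the false positive rate of a test on hypertrees, and the lower bound on fractional moments of signed subhypergraph counts.
\end{abstract}

\tableofcontents

\section{Introduction}

Network alignment asks for the correspondence between the vertices of two noisy, anonymized copies of a network. It is a basic unsupervised learning task, arising in de-anonymization, in shape matching and in the merging of knowledge graphs. Its standard average-case model is a pair of correlated Erd\H{o}s--R\'enyi graphs \cite{PG11}, in which an edge of one graph appears in the other with probability $s$. The statistical limits of this model are known \cite{CK16,WXY22,WXY23}. In the sparse regime, its computational limit is governed by Otter's tree-counting constant $\alpha\approx0.338$ \cite{Ott48}. Polynomial-time algorithms detect and align when $s^2>\alpha$ \cite{MWXY24,MWXY23,GMS24}, and low-degree tests fail when $s^2<\alpha$ \cite{DDL25}.

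The networks that one wants to align are seldom a single graph. A knowledge graph has many relations, a database has tables of different arities, and relations carry labels that may disagree between sources. Such data form a non-uniform hypergraph with several layers, all scrambled by the same permutation. For one uniform layer, the statistical limit of detection was studied in \cite{YS22}. We are not aware of a computational threshold for hyperedges of size three or more, or for more than one layer. Merging graph layers does not help, since it replaces their correlations by an average. This leaves the following question.

\begin{center}
\textit{What replaces Otter's constant for non-uniform hypergraphs, and when can layers\\ that are too noisy to be aligned separately be aligned together?}
\end{center}

We answer both parts. Weight each hyperedge of a hypertree by the squared correlation of its layer, and let $\kappa$ be the exponential growth rate of the total weight of all hypertrees, counted up to isomorphism. Efficient algorithms succeed for $\kappa>1$, and low-degree polynomials fail for $\kappa<1$.

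\subsection{Our contribution}

\begin{enumerate}
\item We locate the threshold for detection, for any fixed collection of layers (Theorems~\ref{thm:detect} and~\ref{thm:lower}). It does not depend on the degrees. The number $\kappa$ is within universal constant factors of the sum of the squared correlations, however large the hyperedges are (Proposition~\ref{prop:kappa}).

\item We give an alignment algorithm that runs in time $n^{2+o(1)}$ and works for all $\kappa>1$, once the degrees exceed a constant. It matches a $1-\varepsilon$ fraction of the vertices with no false match (Theorem~\ref{thm:align}), and it attains the information-theoretic threshold for exact recovery (Theorem~\ref{thm:exact}). The main step turns a constant-depth test with small constant errors into a test of depth $O(\log\log n)$ with polynomially small false positive rate, uniformly in the degrees.

\item We prove the lower bound by a short fractional moment argument. It restricts the degree of the test in only one of the two hypergraphs, allows degree $n^{\Omega(1)}$ when the mean degrees are constant, and remains valid when a true pair of vertices is revealed.
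\end{enumerate}

\subsection{Related work}

\paragraph{Counting trees} Mao, Wu, Xu and Yu \cite{MWXY24} detect correlation between graphs by an inner product of signed tree counts. Our detection statistic is the weighted hypertree version of theirs. In \cite{MWXY23} they align graphs above Otter's threshold by counting trees of logarithmic size called chandeliers. At polynomial degrees, any constant correlation suffices \cite{DL23}, so a threshold of this kind is a feature of sparse models.

\paragraph{Tests on local neighborhoods} Ganassali and Massouli\'e \cite{GM20} reduced sparse alignment to testing the correlation of two trees, and excluded nearby false pairs by requiring several subtrees to pass the test. We use both ideas. Ganassali, Massouli\'e and Semerjian \cite{GMS24} diagonalized the likelihood ratio of two Poisson trees, and Lemma~\ref{lem:basis} extends their orthogonal functions to labelled hypertrees. Message passing for graphs, including weighted ones, was studied numerically in \cite{PSSZ22}. Cheng, Wang and Ying \cite{CWY26a,CWY26b} recently obtained near-quadratic, and then error-free, algorithms for a single pair of graphs above Otter's threshold. Fernandez, Stephan and Zhu \cite{FSZ26} weight the layers of a non-uniform hypergraph by their signal strength for community detection. They compare neighborhoods with non-uniform Galton--Watson hypertrees and use tangle-freeness, as in \cite{BLM18}. We need a pointwise form of that comparison, which we prove in Section~\ref{sec:local}.

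\paragraph{Low-degree lower bounds} Failure of low-degree polynomials is a standard form of evidence for average-case hardness \cite{Hop18}. For correlated graphs of mean degree $d$ below Otter's threshold, Ding, Du and Li \cite{DDL25} rule out degree $\exp(o(\min\{\sqrt{\log n},\log n/\log d\}))$. Correlated block models are treated in \cite{CDGL24}, and conditional consequences for recovery in \cite{Li25}. The observation that rare dense subgraphs have to be truncated is from \cite{DDL25}; we truncate in a different way.

\paragraph{Other kinds of side information} Otter's threshold can be crossed with attribute vertices whose correspondence is known in advance \cite{WWW24}. In multi-graph alignment, each additional graph brings a new hidden permutation \cite{AH26}. In our model there is one permutation, and no vertex is aligned in advance.

\paragraph{Organization of the paper} Section~\ref{sec:prelim} defines the model and the parameter $\kappa$, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofalign} derives the alignment guarantees from two propositions, which are proved in Sections~\ref{sec:local} and~\ref{sec:trees}. Section~\ref{sec:counts} treats detection and the lower bound. Appendix~\ref{app} contains the remaining proofs.

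\section{Preliminaries}\label{sec:prelim}

\subsection{Model parameters and assumptions}

There are $K$ layers. Layer $k$ has a hyperedge size $q_k\ge2$, a correlation $s_k\in(0,1)$ and a mean degree $d_k$. It also has a finite label set $\mathcal L_k$ and a symmetric distribution $\mu_k$ on $\mathcal L_k\times\mathcal L_k$ whose marginal has full support. A layer without labels is the case $|\mathcal L_k|=1$. We put
\[
q=\max_kq_k,\qquad p_k=d_k\Big/\binom{n-1}{q_k-1}.
\]
A \emph{slot} $e$ consists of a layer $k$ and a $q_k$-subset of $[n]$.

\begin{definition}[Correlated non-uniform hypergraphs]
Independently for each slot $e$ of each layer $k$, draw two Bernoulli$(p_k)$ variables $A_e,\tilde B_e$ with $\PP(A_e=\tilde B_e=1)=s_kp_k$, and an independent pair of labels $(\ell_e,\tilde\ell_e)\sim\mu_k$. The hypergraph $A$ consists of the slots with $A_e=1$, together with their labels $\ell_e$. The hypergraph $\tilde B$ is defined likewise. We observe $A$ and $B=\pi(\tilde B)$, where $\pi$ is an independent uniform permutation of $[n]$. We write $\PP$ for this model, and $\QQ$ for the model in which $A$ and $B$ are independent with the same marginals.
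\end{definition}

A hyperedge that belongs to both $A$ and $\tilde B$ is called \emph{shared}.

\begin{assumption}[Sparsity]\label{ass}
The parameters $K,q_k,s_k,\mu_k$ are fixed. The degrees may depend on $n$, and they satisfy $1/\db\le d_k\le\db$ for some $\db\ge3$ with $\log\db=o(\log n/\log\log n)$.
\end{assumption}

This assumption is in force throughout. It covers constant and polylogarithmic degrees, and different layers may have degrees of different orders. We will often use its consequence
\begin{equation}\label{eq:small}
(\db\log n)^{O(\log\log n)}=n^{o(1)}.
\end{equation}

\subsection{Modes and weighted hypertrees}

Since $\mu_k$ is symmetric, the functions on $\mathcal L_k$ have a basis $\phi_{k,0}=1,\phi_{k,1},\dots$, orthonormal for the marginal of $\mu_k$, such that
\[
\E_{\mu_k}\big[\phi_{k,i}(\ell)\phi_{k,i'}(\tilde\ell)\big]=\sigma_{k,i}\ind_{i=i'},\qquad \sigma_{k,0}=1,\quad|\sigma_{k,i}|\le1.
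\]
A \emph{mode} is a pair $j=(k,i)$. It has size $q_j=q_k$ and correlation $\rho_j=s_k\sigma_{k,i}$, which may be negative. Without labels, the modes are the layers and $\rho_k=s_k$.

Paths and cycles in a hypergraph are those of its vertex--hyperedge incidence graph, and distance counts hyperedges. A connected hypergraph $H$ has \emph{cycle rank}
\[
r(H)=\sum_{e\in H}(|e|-1)-|V(H)|+1\ge0,
\]
and it is a \emph{hypertree} if $r(H)=0$. The \emph{ball} of radius $R$ at $u$ is formed by the hyperedges that contain a vertex at distance less than $R$ from $u$. In a rooted hypertree, a \emph{branch} is a hyperedge at the root together with everything below it.

\begin{definition}[Patterns]
A \emph{pattern} $H$ is an isomorphism class of finite hypergraphs without isolated vertices, in which each hyperedge carries a mode of the right size, and no two hyperedges of the same layer have the same vertex set. A \emph{rooted pattern} has in addition a root, which may be isolated. We write $|H|$ for the number of hyperedges and $\rho_H$ for the product of their correlations. A \emph{stem} is a rooted hypertree pattern with exactly one branch.
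\end{definition}

\begin{definition}[Growth rate]
Let
\[
\Phi(z)=\sum_\tau w_\tau,\qquad w_\tau=z^{|\tau|}\rho_\tau^2,
\]
where $\tau$ ranges over the rooted hypertree patterns, including the single vertex. We define $\kappa$ as the reciprocal of the radius of convergence of $\Phi$.
\end{definition}

A rooted hypertree pattern is a multiset of stems. Hence, when all $w_\beta<1$,
\begin{equation}\label{eq:euler}
\Phi(z)=\prod_{\beta\text{ stem}}(1-w_\beta)^{-1}.
\end{equation}
A stem is in turn a mode $j$ together with a multiset of $q_j-1$ rooted hypertree patterns. With $\Phi^{(m)}=\sum_\tau w_\tau^m$ and $\mathsf Z_a$ the cycle index of the symmetric group $S_a$, P\'olya's theorem gives
\begin{equation}\label{eq:polya}
\log\Phi=\sum_{m\ge1}\frac1m\sum_j(z\rho_j^2)^m\,\mathsf Z_{q_j-1}\big(\Phi^{(m)},\Phi^{(2m)},\dots,\Phi^{((q_j-1)m)}\big),
\end{equation}
from which $\kappa$ can be evaluated numerically.

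\section{Main results}\label{sec:main}

The algorithms are given the model parameters. Running times count arithmetic operations and hold with high probability (w.h.p.), meaning with probability $1-o(1)$.

\subsection{Detection and alignment above the threshold}

\begin{theorem}[Detection]\label{thm:detect}
If $\kappa>1$, there is a test running in time $n^{1+o(1)}$ that distinguishes $\PP$ from $\QQ$ with both error probabilities $o(1)$.
\end{theorem}

\begin{theorem}[Alignment without errors]\label{thm:align}
Let $\kappa>1$ and $\varepsilon>0$. There is a constant $d_0$ such that, if $\min_kd_k\ge d_0$, then w.h.p.\ Algorithm~\ref{alg} outputs at least $(1-\varepsilon)n$ pairs, all of the form $(u,\pi(u))$, in time $n^{2+o(1)}$.
\end{theorem}

\begin{theorem}[Exact recovery]\label{thm:exact}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item If $\kappa>1$, there is a constant $d_0$ such that Algorithm~\ref{alg} recovers $\pi$ w.h.p.\ whenever $\min_kd_k\ge d_0$ and $\sum_ks_kd_k\ge(1+\delta)\log n$.
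\item If $\sum_ks_kd_k\le(1-\delta)\log n$, every estimator recovers $\pi$ with probability $o(1)$.
\end{enumerate}
\end{theorem}

\subsection{The alignment algorithm}

We first \emph{augment} $A$ and $B$, using independent randomness for the two. Each receives a freshly sampled \emph{dummy layer}, with hyperedge size $q_1$ and mean degree $d_1$. Each hyperedge of layer 1 or of the dummy layer then receives a uniform \emph{color} in $[5]$. Its \emph{sign} is $+1$ in layer 1 and $-1$ in the dummy layer. A branch $b$ inherits the color and the sign $\epsilon_b$ of its top hyperedge.

We next define tests $\psi_t(T,T')\in\{0,1\}$ on pairs of rooted hypertrees. The test $\psi_0$ looks to a constant depth $h$. It thresholds an inner product of centered stem counts, in which the stem $\beta$ has weight $\rho_\beta$; see \eqref{eq:base}. Given $\psi_t$ and two branches $b,b'$, let $\Psi_t(b,b')=1$ if $\psi_t$ accepts the subtrees at some child of the top hyperedge of $b$ and some child of the top hyperedge of $b'$. Otherwise let $\Psi_t(b,b')=0$. With $\lambda=s_1d_1/100$, set
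\begin{equation}\label{eq:rec}
X_{t,c}(T,T')=\sum_{b,b'}\epsilon_b\epsilon_{b'}\Psi_t(b,b'),\qquad
\psi_{t+1}=\prod_{c=1}^5\ind\{X_{t,c}\ge\lambda\},
\end{equation}
where $b$ and $b'$ range over the branches of color $c$ in $T$ and $T'$. The dummy layer centers these sums. The colors provide five trials that are independent when $T$ and $T'$ are.

For the last step, a \emph{witness} for a pair of unmatched vertices $(u,v)$ is a pair of hyperedges $e\ni u$ of $A$ and $e'\ni v$ of $B$ such that some vertex of $e$ is already matched to a vertex of $e'$.

\begin{algorithm}[ht]
\caption{Alignment of non-uniform hypergraphs}\label{alg}
\begin{algorithmic}[1]
\State Augment $A$ and $B$. Set $t_*=\lceil\log_2(3\log_2n)\rceil$ and $R=h+t_*+1$.
\State Match $(u,v)$ whenever the balls of radius $R$ at $u$ in $A$ and at $v$ in $B$ are hypertrees and $\psi_{t_*+1}$ accepts them.
\State While two unmatched vertices $u,v$ have five witnesses $(e_i,e_i')$, with the $e_i$ distinct and the $e_i'$ distinct, match $(u,v)$.
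\end{algorithmic}
\end{algorithm}

\subsection{A low-degree lower bound}

A function $f(A,B)$ has \emph{degree at most $D$ in $B$} if, for each value of $A$, it is a sum of functions that each depend on at most $D$ slots of $B$. Its dependence on $A$ is unrestricted.

\begin{theorem}[Hardness below the threshold]\label{thm:lower}
Let $\kappa<1$. There are constants $c,C>0$ and an event $\mathcal E$, determined by $A$ and of probability $1-o(1)$, with the following property. For every $v\in[n]$ and every $f$ of degree at most $n^{c/\log\db}$ in $B$,
\[
\big|\E_\PP[f\ind_{\mathcal E}\mid\pi(1)=v]\big|\le C\sqrt{\E_\QQ f^2}.
\]
\end{theorem}

By Assumption~\ref{ass}, the permitted degree exceeds every power of $\log n$. Averaging over $v$ gives the same bound for $\E_\PP[f\ind_{\mathcal E}]$. It follows that no such $f$ strongly separates $\PP$ from $\QQ$. Indeed, if $\E_\QQ f=0$, $\E_\PP f=1$ and both variances are $o(1)$, then the left side tends to $1$ and the right side to $0$. In the same way, no low-degree similarity score strongly separates a true pair from a pair of vertices in independent hypergraphs.

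\subsection{The value of the threshold}

Let $\alpha_q$ be the radius of convergence of the series that counts rooted $q$-uniform hypertrees up to isomorphism, by number of hyperedges. Thus $\alpha_2=\alpha$.

\begin{proposition}\label{prop:kappa}
Let $\theta=\sum_j\rho_j^2$. Then
\[
e\theta\le\kappa\le\theta/\alpha_q,\qquad\text{and}\qquad\alpha_q\ge3-2\sqrt2\quad\text{for every }q.
\]
If all layers are graphs, then also $\kappa\le e\theta+\max_j\rho_j^2$.
\end{proposition}

So $\theta>1/e$ always suffices. By the last bound, applied to many weak graph layers, the constant $1/e$ cannot be lowered.

\begin{example}[One uniform layer]
Without labels, $\kappa=s^2/\alpha_q$. Numerically, \eqref{eq:polya} gives $\alpha_2\approx0.3383$ and $\alpha_3\approx0.2564$, and $\alpha_q$ decreases to about $0.2387$. Larger hyperedges therefore help only by a bounded factor. These decimal values are not used in the proofs.
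\end{example}

\begin{example}[Combining layers]
Take three layers without labels, of arbitrary sizes, each with $s_k^2=1/7$. Each layer alone has $\kappa\le(3+2\sqrt2)/7<1$, while together they have $\kappa\ge3e/7>1$.
\end{example}

\begin{example}[Noisy relation labels]
Take one graph layer with $J$ uniform labels, where a label is copied with probability $\sigma$ and resampled otherwise. Then $\theta=s^2(1+(J-1)\sigma^2)$ and $e\theta\le\kappa\le e\theta+s^2$. For any $s,\sigma>0$, a constant number of relation types puts the model above the threshold.
\end{example}

\subsection{Discussion}

\paragraph{Scope of the lower bound} Theorem~\ref{thm:lower} is unconditional, but it concerns low-degree tests and scores. As for graphs, hardness for all polynomial-time algorithms remains a conjecture. We do not treat the critical case $\kappa=1$.

\paragraph{The condition on the degrees} Detection works at arbitrarily small constant degrees. Alignment needs some lower bound on them: for a single graph, partial recovery is impossible when $sd\le1$ \cite{GLM21}. We have not optimized $d_0$.

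\paragraph{Notation} Constants $C$, and those implicit in $O(\cdot)$, may depend on the fixed parameters and on $\varepsilon,\delta$. They never depend on $n$ or on the degrees.

\section{Proof of Theorems~\ref{thm:align} and~\ref{thm:exact}}\label{sec:proofalign}

\subsection{Two intermediate results}

The analysis is invariant under relabelling $B$, so we take $\pi$ to be the identity. Let $G$ be the union of the augmented hypergraphs, with the two dummy layers regarded as different layers. The \emph{type} of a hyperedge of $G$ records its layer, which of $A$ and $B$ contain it, and its label and color in each. There are $O(1)$ types. The slots are independent, and a slot of layer $k$ has a given type $y$ of that layer with probability $\lambda_y/\binom{n-1}{q_k-1}$, where $\sum_y\lambda_y\le C\db$.

\begin{definition}[Correlated Galton--Watson hypertrees]
Grow a hypertree in which every vertex has an independent Poisson$(\lambda_y)$ number of child hyperedges of each type $y$. Let $T$ be the component of the root formed by the hyperedges that lie in $A$, with their labels and colors in $A$. Define $T'$ likewise from $B$. We write $\PP_1$ for the law of $(T,T')$. The two marginals are equal, and $\PP_0$ denotes their product.
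\end{definition}

\begin{proposition}[Tests on hypertrees]\label{prop:tree}
Let $\kappa>1$ and $\varepsilon\in(0,1/4)$. There are constants $h,d_0,C_1$ and a test $\psi_0$ of depth $h$, computable in time polynomial in the size of its input, such that if $\min_kd_k\ge d_0$, then for all $t\ge0$ and $c\in[5]$,
\[
\PP_0(X_{t,c}\ge\lambda)\le C_12^{-2^t},\qquad\PP_1(\psi_t=1)\ge1-\varepsilon.
\]
\end{proposition}

To transfer this to $G$ we use \emph{explorations}. An exploration has one root, or two distinct roots. Each root comes with a set of permitted types for itself and another for its descendants. Every vertex reached at depth less than $R$ reveals the hyperedges that contain it and have a permitted type. In the \emph{associated Poisson forest}, each such vertex instead has an independent Poisson$(\lambda_y)$ number of child hyperedges of each permitted type $y$.

\begin{proposition}[Local structure]\label{prop:local}
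Let $R=O(\log\log n)$.
\begin{enumerate}
\item W.h.p., all degrees in $G$ are at most $C(\db+\log n)$, and in every connected subhypergraph of diameter at most $4R$, any two vertices are joined by at most two paths.
\item Fix an exploration. Uniformly over rooted forests $F$ with at most $n^{1/4}$ vertices, the probability that the exploration reveals a copy of $F$ is $1+o(1)$ times the probability that the associated Poisson forest is isomorphic to $F$. Consequently, the two laws are at total variation distance $o(1)$.
\end{enumerate}
\end{proposition}

The multiplicative estimate in part 2 lets us transfer events of probability $n^{-3}$.

\subsection{Proof of Theorem~\ref{thm:align}}

Apply Proposition~\ref{prop:tree} with $\varepsilon/2$, assuming as we may that $\varepsilon<1/2$. On the event of Proposition~\ref{prop:local}(1), all balls of radius $R$ have size $n^{o(1)}$, by \eqref{eq:small}. We work on this event.

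\paragraph{False pairs} Let $u\ne v$, and suppose that the balls at $u$ in $A$ and at $v$ in $B$ are hypertrees. Let $T_c$ consist of $u$ and the branches of color $c$ in its ball, and define $T_c'$ likewise at $v$. We claim that $T_c$ and $T'_c$ are vertex-disjoint for some $c$.

This is clear if the balls are disjoint. Otherwise their union $W$ is connected and has diameter at most $4R$. Let $E_u$ and $E_v$ be the sets of first and of last hyperedges of the paths from $u$ to $v$ in $W$. Each set has at most two elements. So there is a color $c$ that is neither the color in $A$ of a member of $E_u$ nor the color in $B$ of a member of $E_v$. Then $T_c$ contains no member of $E_u$, and $T'_c$ contains no member of $E_v$.

If $T_c$ and $T_c'$ met, their union would contain a path from $u$ to $v$. Its first hyperedge lies in $E_u$, hence in $T'_c$. But then $T_c'$ contains both $u$ and $v$, so it contains a path between them, and the last hyperedge of that path lies in $E_v$. This contradiction proves the claim.

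Now consider the exploration that follows hyperedges of $A$ from $u$ and hyperedges of $B$ from $v$, permitting only color $c$ at the roots. If Step 2 matches $(u,v)$, then for some $c$ this exploration reveals a forest of size $n^{o(1)}$ on which $X_{t_*,c}\ge\lambda$. The two trees of the associated Poisson forest are independent. By Propositions~\ref{prop:tree} and~\ref{prop:local}(2), this event has probability at most
\[
2C_12^{-2^{t_*}}\le2C_1n^{-3}.
\]
A union bound over $(u,v,c)$ shows that w.h.p.\ Step 2 matches no false pair.

\paragraph{True pairs} Let $I_u$ indicate that Step 2 matches $(u,u)$. Apply Proposition~\ref{prop:local}(2) with all types permitted. With one root it gives $\E I_u\ge1-\varepsilon/2-o(1)$, and with two roots it gives $\Cov(I_u,I_v)=o(1)$ for $u\ne v$. By Chebyshev's inequality, $\sum_uI_u\ge(1-\varepsilon)n$ w.h.p.

\paragraph{Step 3 makes no error} Suppose that all matches so far are correct, and that $u\ne v$ are unmatched and have a witness. The hyperedges of $G$ at $u$ and at $v$ form a connected hypergraph of diameter at most $4$. Define $E_u,E_v$ in it as above. Let $(e,e')$ be a witness, with matched vertex $w\in e\cap e'$; note that $w\ne u,v$. If $v\in e$, then $e\in E_u$. If $u\in e'$, then $e'\in E_v$. Otherwise $u,e,w,e',v$ is a path, and again $e\in E_u$. So at most four witnesses can be distinct in both coordinates, and $(u,v)$ is not matched.

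\paragraph{Running time} For a given pair $(u,v)$, dynamic programming over pairs of subtrees evaluates \eqref{eq:rec} in time $n^{o(1)}$. Step 3 has at most $n$ rounds. In each round, the $n^{1+o(1)}$ pairs that have a witness can be listed and checked in time $n^{1+o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Part 2 is proved in Appendix~\ref{app:converse}. For part 1, apply Theorem~\ref{thm:align} with $\varepsilon$ small in terms of $\delta$ and $q$. Let $U$ be the set of vertices left unmatched at the end, so that $|U|\le\varepsilon n$. A shared hyperedge $e$ with $e\cap U=\{u\}$ gives the witness $(e,e)$ for $(u,u)$. Since Step 3 has stopped, at most $4|U|$ shared hyperedges meet $U$ in exactly one vertex.

For a fixed set of size $m$, with $1\le m\le\varepsilon n$, the number of such hyperedges is a sum of independent Bernoulli variables with mean
\[
\mu=m\sum_ks_kd_k\frac{\binom{n-m}{q_k-1}}{\binom{n-1}{q_k-1}}\ge m(1+\delta/2)\log n.
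\]
By Chernoff's bound, it is at most $4m$ with probability at most $e^{-\mu}(e\mu/(4m))^{4m}\le n^{-m(1+\delta/3)}$, for large $n$. There are at most $n^m$ sets of size $m$. Summing over $m$ shows that $U$ is empty w.h.p. \qed

\section{Local analysis: proof of Proposition~\ref{prop:local}}\label{sec:local}

\paragraph{Part 1} The degree bound follows from Chernoff's inequality. Let $W$ be connected, with diameter at most $4R$ and $r(W)\ge2$. Take a breadth-first spanning tree of its incidence graph, two incidences outside this tree, and the tree paths from the root to their four endpoints. The hyperedges involved form a connected subhypergraph with at most $20R$ hyperedges and cycle rank at least $2$.

There are $(CR)^{O(R)}$ possible shapes $H$ for such a subhypergraph. Since $p_k\le C\db\,n^{1-q_k}$, the expected number of copies of each in $G$ is at most $(C\db)^{20R}n^{1-r(H)}$. By \eqref{eq:small}, w.h.p.\ there is no copy of any of them. Finally, in a connected graph with at most one cycle, two vertices are joined by at most two paths.

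\paragraph{Part 2} Let $F$ be a possible outcome of the exploration, with $a\in\{1,2\}$ roots and $N\le n^{1/4}$ vertices. Call a vertex \emph{interior} if its depth is less than $R$. Let $\Lambda$ be the sum, over interior vertices, of the total rate of their permitted types, and let $\lambda_e$ be the rate of the type of $e$. Induction on the depth, using the Poisson and multinomial formulas, shows that the Poisson forest is isomorphic to $F$ with probability
\begin{equation}\label{eq:gw}
\frac{e^{-\Lambda}}{|\Aut F|}\prod_{e\in F}\lambda_e\,(|e|-1)!\,,
\end{equation}
where automorphisms fix the roots and preserve types.

There are $(1+O(N^2/n))\,n^{N-a}/|\Aut F|$ copies of $F$ in $[n]$ with the prescribed roots. A given copy is the one revealed exactly when two independent events occur. The first is that its hyperedges are present with their types. Since $\sum_{e}(|e|-1)=N-a$, this has probability
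\[
\prod_{e\in F}\frac{\lambda_e}{\binom{n-1}{|e|-1}}=(1+O(N/n))\,n^{-(N-a)}\prod_{e\in F}\lambda_e\,(|e|-1)!\,.
\]
The second is that no other slot at an interior vertex has a type permitted there. The slots that contain two vertices of the copy have total probability $O(N^2\db/n)$ of being occupied. So the second event has probability $\exp(-\Lambda+O(N^2\db^2/n))$. Multiplying the three factors gives $1+o(1)$ times \eqref{eq:gw}.

The Poisson forest has expected size $(C\db)^R=n^{o(1)}$, so w.h.p.\ it has at most $n^{1/4}$ vertices. The total variation statement follows. \qed

\section{Functionals on correlated Galton--Watson hypertrees}\label{sec:trees}

In this section we prove Proposition~\ref{prop:tree}. We assume that all $d_k\ge1$.

We use the following facts on Poisson integrals \cite[Chapter 12]{LP17}. Let a Poisson process have finite intensity measure $\nu$, and let $g_1,\dots,g_m$ lie in $L^p(\nu)$ for every $p<\infty$. Their Wiener--It\^o integral is
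\begin{equation}\label{eq:ito}
I(g_1,\dots,g_m)=\sum_{J\subseteq[m]}(-1)^{m-|J|}\Big(\prod_{i\notin J}\int g_i\,d\nu\Big)\sum_{(x_i)_{i\in J}}\prod_{i\in J}g_i(x_i),
\end{equation}
where the inner sum runs over tuples of distinct points of the process.
\begin{itemize}
\item[(P1)] The expectation of a product of such integrals is a sum over partitions of all their arguments into blocks. Each block has size at least two and contains at most one argument of each integral. A partition contributes the product, over its blocks, of $\int\prod_{g\in\text{block}}g\,d\nu$.
\item[(P2)] If a bounded kernel $k(x,y)$ has zero $\nu$-integral in each variable, then the sum of $k(x,y)$ over ordered pairs of distinct points has second moment at most $2\iint k^2\,d\nu\,d\nu$.
\end{itemize}

Under $\PP_1$, the branches at the root form a Poisson process with points $x=(x^A,x^B)$. Here $x^A$ is a branch of $T$ and $x^B$ is a branch of $T'$, and one of them is empty unless the top hyperedge is shared. Functions of an empty branch are set to zero. Below a shared hyperedge, the pairs of subtrees at its children are independent with law $\PP_1$. Under $\PP_0$ the same description holds, with no shared points.

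\subsection{Orthogonal hypertree counts}

We define a function $f_\tau(T)$ for each rooted hypertree pattern $\tau$, by induction on the depth. For the single vertex, $f_\tau=1$. Let $\beta$ be a stem with top mode $(k,i)$, and let $O_\beta$ be the set of distinct orderings of its multiset of $q_k-1$ subtrees. For a branch $b$ of layer $k$, with label $\ell$ and subtrees $T_1,\dots,T_{q_k-1}$, put
\[
g_\beta(b)=\frac{\phi_{k,i}(\ell)}{\sqrt{d_k|O_\beta|}}\sum_{(\tau_1,\dots,\tau_{q_k-1})\in O_\beta}\ \prod_{a=1}^{q_k-1}f_{\tau_a}(T_a).
\]
On branches of all other layers, including the dummy layer, put $g_\beta=0$. If $\tau$ has stems $\beta_1,\dots,\beta_m$, and the stem $\beta$ occurs $m_\beta$ times among them, put
\[
f_\tau(T)=\frac{I(g_{\beta_1},\dots,g_{\beta_m})}{\sqrt{\prod_\beta m_\beta!}},
\]
where the integral is taken over the branches of $T$.

\begin{lemma}\label{lem:basis}
For rooted hypertree patterns $\tau,\tau'$,
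\[
\E[f_\tau(T)f_{\tau'}(T)]=\ind_{\tau=\tau'},\qquad\E_1[f_\tau(T)f_{\tau'}(T')]=\rho_\tau\ind_{\tau=\tau'}.
\]
Moreover, for $p\ge2$ we have $\E|f_\tau(T)|^p\le C_{\tau,p}$, and $\int|g_\beta(x^A)|^p\,d\nu\le C_{\beta,p}\,d_k^{1-p/2}$ for a stem $\beta$ with top layer $k$. These constants do not depend on the degrees.
\end{lemma}

\begin{proof}
We use induction on the depth; depth zero is trivial. Branches of layer $k$ have rate $d_k$ in $T$, and shared ones have rate $s_kd_k$. The label and the subtrees of a branch are independent. The induction hypothesis therefore gives the stated bound on $\int|g_\beta|^p$, as well as
\begin{equation}\label{eq:stems}
\int g_\beta(x^A)g_{\beta'}(x^A)\,d\nu=\ind_{\beta=\beta'},\qquad
\int g_\beta(x^A)g_{\beta'}(x^B)\,d\nu=s_k\sigma_{k,i}\prod_a\rho_{\tau_a}\,\ind_{\beta=\beta'}=\rho_\beta\ind_{\beta=\beta'}.
\end{equation}
For a product of two integrals, the partitions in (P1) are the bijections between their arguments. By \eqref{eq:stems}, only those that pair equal stems contribute. There are $\prod_\beta m_\beta!$ of them if $\tau=\tau'$, and none otherwise. This proves the two identities. By H\"older's inequality, every block integral in (P1) is bounded independently of the degrees. So all even moments of $f_\tau$ are bounded.
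\end{proof}

By \eqref{eq:stems}, $\int g_\beta\,d\nu$ equals $\sqrt{d_k}$ if $\beta$ is a single hyperedge of mode $(k,0)$, and it vanishes otherwise. Hence, for fixed $\tau$, formula \eqref{eq:ito} computes $f_\tau(T)$ in time polynomial in the size of $T$.

\subsection{A test of constant depth}

\begin{lemma}\label{lem:base}
If $\kappa>1$, then for every $a>0$ there are constants $h,d_0$ and a test $\psi_0$ of depth $h$ such that $\PP_0(\psi_0=1)\le a$ and $\PP_1(\psi_0=0)\le a$ whenever $\min_kd_k\ge d_0$.
\end{lemma}

\begin{proof}
We have $\Phi(1)=\infty$, and $\rho_\beta^2\le\max_ks_k^2<1$ for every stem. By \eqref{eq:euler}, $\sum_\beta\rho_\beta^2=\infty$. Choose a finite set $\mathcal B$ of stems with $M=\sum_{\beta\in\mathcal B}\rho_\beta^2\ge12/a$, and let $h$ be their maximal depth. Define
\begin{equation}\label{eq:base}
Y=\sum_{\beta\in\mathcal B}\rho_\beta f_\beta(T)f_\beta(T'),\qquad\psi_0=\ind\{Y\ge M/2\}.
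\end{equation}
Under $\PP_0$, the variable $Y$ has mean $0$ and variance $M$. Under $\PP_1$ it has mean $M$. As $f_\beta=I(g_\beta)$, the partitions in (P1) for a product of four of these functions are three pairings and one block of size four. Lemma~\ref{lem:basis} gives
\[
\Var_1Y\le\sum_{\beta\in\mathcal B}\rho_\beta^2(1+\rho_\beta^2)+\frac{C_{\mathcal B}}{d_0}\le3M
\]
when $d_0$ is large. By Chebyshev's inequality, both errors are at most $12/M$.
\end{proof}

\subsection{Amplification}

Write $a_t=\PP_0(\psi_t=1)$ and $b_t=\PP_1(\psi_t=0)$. Fix a color $c$, and put
\[
k(x,y)=\epsilon_{x^A}\,\epsilon_{y^B}\,\Psi_t(x^A,y^B)
\]
if both $x^A$ and $y^B$ have color $c$, and $k(x,y)=0$ otherwise. Then
\[
X_{t,c}=\sum_xk(x,x)+\sum_{x\ne y}k(x,y)=:X'+X''.
\]

In each tree, the branches of color $c$ have rate $d_1/5$ in layer 1 and the same rate in the dummy layer. The two kinds have opposite signs and identically distributed subtrees, and $\Psi_t$ looks only at the subtrees. So $k$ has zero integral in each variable. Under $\nu\otimes\nu$, the subtrees of $x^A$ and $y^B$ are independent, and a union bound over pairs of children gives $\iint k^2\le(2d_1/5)^2q^2a_t$. By (P2), under both $\PP_0$ and $\PP_1$,
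\begin{equation}\label{eq:off}
\PP(|X''|\ge\lambda)\le C_1a_t,\qquad C_1=3200\,q^2/s_1^2.
\end{equation}
The degree $d_1$ has cancelled from this bound.

Under $\PP_0$ we have $X'=0$, and the five colors are independent. Therefore
\begin{equation}\label{eq:typeI}
\PP_0(X_{t,c}\ge\lambda)\le C_1a_t,\qquad a_{t+1}\le(C_1a_t)^5.
\end{equation}
Under $\PP_1$, shared branches that have color $c$ in both trees occur at rate $s_1d_1/25=4\lambda$. If $b_t\le1/4$, then $X'$ is Poisson with mean at least $3\lambda$, and so $\PP_1(X'<2\lambda)\le3/\lambda$. With \eqref{eq:off} and a union bound over the colors,
\begin{equation}\label{eq:typeII}
b_{t+1}\le5C_1a_t+15/\lambda.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Apply Lemma~\ref{lem:base} with $a=\min\{C_1^{-2},\varepsilon/(10C_1)\}$, and increase $d_0$ so that $15/\lambda\le\varepsilon/2$. If $a_t\le a$, then \eqref{eq:typeI} gives $a_{t+1}\le a_t^2$. Hence $a_t\le a^{2^t}\le2^{-2^t}$ for all $t$, and the first bound follows from \eqref{eq:typeI}. The second follows from \eqref{eq:typeII} by induction, starting from $b_0\le a\le\varepsilon$.
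\end{proof}

\section{Signed counts: proof of Theorems~\ref{thm:detect} and~\ref{thm:lower}}\label{sec:counts}

We return to the hypergraphs without augmentation. For a slot $e$ of layer $k$, define
\[
\chi_{e,(k,0)}(A)=\frac{A_e-p_k}{\sqrt{p_k(1-p_k)}},\qquad\chi_{e,(k,i)}(A)=\frac{A_e\,\phi_{k,i}(\ell_e)}{\sqrt{p_k}}\quad(i\ge1).
\]
Together with the constant, these form an orthonormal basis of the functions of the slot. Direct computation gives
\begin{equation}\label{eq:chi}
\E|\chi_{e,j}|\le2\sqrt{p_k},\qquad\E[\chi_{e,j}(\tilde B)\mid A]=\hat\rho_j\,\chi_{e,j}(A),
\end{equation}
where $\hat\rho_{(k,0)}=(s_k-p_k)/(1-p_k)$, and $\hat\rho_j=\rho_j$ for the other modes. For large $n$ we have $|\hat\rho_j|\le|\rho_j|$, and the two differ by at most $n^{-1+o(1)}$.

For a copy $S$ of a pattern $H$ in $[n]$, let $\chi_S$ be the product of the functions $\chi_{e,j}$ over its hyperedges. Let $N_H$ be the number of copies, and set
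\[
Z_H=\frac1{\sqrt{N_H}}\sum_{S\cong H}\chi_S.
\]
These functions are orthonormal and invariant under relabelling of the vertices.

\subsection{Proof of Theorem~\ref{thm:detect}}

Let $m=\lfloor\log\log n\rfloor$, and let $\mathcal F$ be the set of hypertree patterns with between $1$ and $m$ hyperedges. Then $|\mathcal F|=n^{o(1)}$. Put
\[
X=\sum_{H\in\mathcal F}\rho_HZ_H(A)Z_H(B),\qquad M=\sum_{H\in\mathcal F}\rho_H^2.
\]
A pattern $H$ has at most $q|H|$ rootings, so $\kappa>1$ implies $M\to\infty$. Under $\QQ$, the statistic $X$ has mean $0$ and variance $M$. Under $\PP$, it has mean $M+o(1)$ by \eqref{eq:chi}.

To bound the variance under $\PP$, we may replace $B$ by $\tilde B$. We first show that every fourth joint cumulant of the variables $Z_H(A),Z_H(\tilde B)$, $H\in\mathcal F$, is at most $n^{-1+o(1)}$ in absolute value. Write $\chi_{e,j}=p_e^{-1/2}\bar\chi_{e,j}$, where $p_e=p_k$ for a slot of layer $k$. The variables $\bar\chi_{e,j}$ are bounded, and any nonempty product of at most four of them on one slot has expected absolute value $O(p_e)$.

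Expand the cumulant over quadruples of copies. A term vanishes unless the union $U$ of the four copies is connected. In that case, the moment--cumulant formula bounds the cumulant of the four products of $\bar\chi$'s by $C^m\prod_{e\in U}p_e$, where each slot is counted once. There are $m^{O(m)}$ ways for the copies to overlap. As $U$ is connected, each way contributes at most
\[
C^mn^{|V(U)|}\prod_{e\in U}p_e\le n\,\db^{O(m)}.
\]
The total is at most $n^{1+o(1)}$, by \eqref{eq:small}. It is divided by four factors $(N_H\prod_{e\in H}p_e)^{1/2}$, each equal to $n^{1/2+o(1)}$ because $H$ is a hypertree. This proves the cumulant bound.

The variables $Z_H$ are centered, so their fourth moments consist of three pairings and a cumulant. Hence
\[
\Var_\PP X\le\sum_{H\in\mathcal F}\rho_H^2(1+\rho_H^2)+o(1)\le2M+o(1),
\]
and the test $\ind\{X\ge M/2\}$ has both errors $O(1/M)$.

It remains to compute $Z_H$. Expanding the factors $A_e-p_k$ expresses it through weighted counts of injective embeddings of subforests of $H$. M\"obius inversion over identifications of vertices expresses these through $m^{O(m)}$ weighted homomorphism counts, which factor over connected components. When the degrees are $O(\db+\log n)$, local search computes the count for a connected component in time $n(\db\log n)^{O(m)}=n^{1+o(1)}$. \qed

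\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection patterns are rooted, and $N_H$ and $Z_H$ refer to copies with the root at vertex $1$. We still have $\E Z_H^2=1$. A component of $H$ is \emph{complex} if its cycle rank is at least $2$, and \emph{simple} otherwise. Let $\ex(H)$ be the sum of $r-1$ over the complex components.

There are so many patterns with complex components that $\sum_H\rho_H^2$ diverges. However, their signed counts are typically much smaller than their second moments suggest.

\begin{lemma}\label{lem:L1}
For every rooted pattern $H$, $(\E|Z_H|)^2\le(C\db)^{|H|}n^{-\ex(H)}$.
\end{lemma}

\begin{proof}
Let $J$ be the union of the complex components. A copy of $H$ consists of a copy $S$ of $J$ and one of $N'$ copies $S'$ of the remainder on the other vertices, with vertex $1$ reserved for the root. So $N_H=N_JN'$. For fixed $S$, the sum $\sum_{S'}\chi_{S'}$ is independent of $\chi_S$ and has second moment $N'$. By the triangle inequality and \eqref{eq:chi},
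\[
\E|Z_H|\le\frac{N_J\sqrt{N'}}{\sqrt{N_JN'}}\prod_{e\in J}2\sqrt{p_e}\le\Big(n^{|V(J)|}\prod_{e\in J}4p_e\Big)^{1/2}.
\]
Now use $p_e\le C\db\,n^{1-|e|}$ and $\sum_{e\in J}(|e|-1)-|V(J)|=\ex(H)$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $1<z<1/\kappa$. There is a constant $C_0$ such that, for all integers $x\ge0$ and all $D\ge1$,
\[
\sum_{H:\ |H|\le D,\ \ex(H)=x}z^{|H|}\rho_H^2\le C_0\,(C_0D^4)^x.
\]
\end{lemma}

\begin{proof}
Take a connected pattern of cycle rank $r$, with a root chosen arbitrarily if it has none. Fix a spanning tree of its incidence graph. For each of the $r$ other incidences $(v,e)$, replace $v$ in $e$ by a new vertex. The result is a rooted hypertree $\tau$ with the same modes, from which the pattern is recovered by identifying $r$ pairs of vertices. So each $\tau$ accounts for at most $(q|\tau|)^{2r}$ connected patterns of cycle rank $r$.

The connected simple patterns therefore have total weight at most $\sum_\tau(1+q^2|\tau|^2)w_\tau$. This is finite, because $z$ is less than the radius of convergence. Also $z\rho_j^2<1$ for every $j$, since otherwise the stars alone would make $\Phi(z)$ infinite. As in \eqref{eq:euler}, the total weight of all choices of simple components, with or without the root, is thus a finite constant.

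A complex component with $r-1=y\ge1$ has $r\le2y$. Such components have total weight at most $\Phi(z)(qD)^{4y}$. List the complex components of $H$, starting with that of the root if it is complex. Their values of $y$ form one of at most $2^x$ compositions of $x$. Multiplying these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f$ have degree at most $D$ in $B$. Write $f=\sum_{|S|\le D}f_S(A)\chi_S(B)$, so that $\E_\QQ f^2=\E\sum_Sf_S(A)^2$. Let $H$ be the pattern of $S$, rooted at $v$. Given $A$ and $\pi(1)=v$, the preimage $\pi^{-1}(S)$ is a uniform copy of $H$ rooted at $1$. By \eqref{eq:chi},
\[
\E_\PP[\chi_S(B)\mid A,\pi(1)=v]=\hat\rho_HZ_H(A)/\sqrt{N_H}.
\]
Each $H$ arises from $N_H$ sets $S$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E_\PP[f\mid A,\pi(1)=v]^2\le\Big(\sum_Sf_S(A)^2\Big)(W_0+W_1),
\end{equation}
where $W_0$ and $W_1$ are the sums of $\rho_H^2Z_H(A)^2$ over the patterns with $|H|\le D$ that have $\ex(H)=0$ and $\ex(H)\ge1$, respectively.

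Fix $z\in(1,1/\kappa)$. Lemma~\ref{lem:count} gives $\E W_0\le C_0$. For $W_1$, let $0<\eta<1/2$. H\"older's inequality and Lemma~\ref{lem:L1} give
\[
\E|Z_H|^{2-2\eta}\le(\E|Z_H|)^{2\eta}(\E Z_H^2)^{1-2\eta}\le(C\db)^{\eta|H|}n^{-\eta\ex(H)}.
\]
We may discard the patterns with $\rho_H=0$. For the others, $|\rho_H|^{-2\eta}\le C^{\eta|H|}$. Take $\eta=c_1/\log\db$, with $c_1$ so small that $(C^2\db)^\eta\le z$. Since $t\mapsto t^{1-\eta}$ is subadditive,
\[
\E W_1^{1-\eta}\le\sum_{|H|\le D,\ \ex(H)\ge1}z^{|H|}\rho_H^2\,n^{-\eta\ex(H)}\le C_0\sum_{x\ge1}\big(C_0D^4n^{-\eta}\big)^x.
\]
We have $n^\eta\to\infty$, so the right side tends to $0$ for $D=n^{\eta/5}$. Hence $\mathcal E=\{W_1\le1\}$ has probability $1-o(1)$. Take square roots in \eqref{eq:cs}, multiply by $\ind_{\mathcal E}$, and apply Cauchy--Schwarz over $A$. This proves the theorem with $c=c_1/5$ and $C=\sqrt{C_0+1}$.
\end{proof}

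\appendix

\section{Additional proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:kappa}}

Suppose that $\Phi(z)<\infty$. For each mode $j$ and each rooted hypertree pattern $\tau$, there is a stem with top mode $j$ whose subtrees are $\tau$ and $q_j-2$ single vertices. These stems are distinct, so $\sum_\beta w_\beta\ge z\theta\Phi(z)$. By \eqref{eq:euler}, $\log\Phi\ge z\theta\Phi$, which forces $z\theta\le1/e$. Hence $\kappa\ge e\theta$.

For the upper bound, pad every hyperedge with new leaves until it has size $q$. This is injective on rooted hypertree patterns, because the mode records how many leaves were added. Every padded pattern is obtained by assigning modes to the hyperedges of a rooted $q$-uniform hypertree. For a hypertree with $m$ hyperedges, the assignments have total weight $(z\theta)^m$. Hence $\kappa\le\theta/\alpha_q$.

For the remaining claims, let $\Phi_h$ and $E_h$ be the total weights of the rooted hypertree patterns and of the stems of depth at most $h$. Thus $\Phi_0=1$.

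Consider $q$-uniform hypertrees with weight $z$ per hyperedge. Ordering the branches of a vertex, and the nontrivial subtrees of a hyperedge, can only increase the count. So
\[
E_{h+1}\le\frac z{2-\Phi_h},\qquad\Phi_{h+1}\le\frac1{1-E_{h+1}},
\]
as long as the denominators are positive. For $z=3-2\sqrt2$, induction gives $E_h\le1-1/\sqrt2$ and $\Phi_h\le\sqrt2$. Hence $\alpha_q\ge3-2\sqrt2$.

Finally, suppose that all layers are graphs, so that $E_{h+1}=z\theta\Phi_h$. Let $\theta_*=\max_j\rho_j^2$ and $z=1/(e\theta+\theta_*)$. Every stem has weight at most $z\theta_*<1$. By \eqref{eq:euler}, restricted to depth $h+1$,
\[
\log\Phi_{h+1}\le\frac{E_{h+1}}{1-z\theta_*}=\frac{\Phi_h}e.
\]
So $\Phi_h\le e$ for all $h$, and $\kappa\le e\theta+\theta_*$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}, part 2}\label{app:converse}

We follow the isolated vertex argument of \cite{CK16}. Call a vertex \emph{free} if it lies in no shared hyperedge. A given vertex is free with probability at least $n^{-1+\delta-o(1)}$. For two vertices, the probability that both are free is $1+o(1)$ times the product of the individual probabilities. By Chebyshev's inequality, w.h.p.\ there are at least $n^{\delta/2}$ free vertices.

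Fix a free vertex $u$. W.h.p.\ every ball of radius $2$ in $A\cup\tilde B$ has size $n^{o(1)}$. So at least $n^{\delta/3}$ free vertices $v$ are at distance greater than $2$ from $u$. Composing $\pi$ with the transposition of $u$ and such a $v$ destroys no shared hyperedge, because both vertices are free. It creates none either, since that would require $u$ and $v$ to be within distance $2$.

Given $(A,B)$, the posterior probability of a permutation is proportional to a product over the hyperedges that it makes shared, with factors that depend only on their layers and labels. So w.h.p.\ at least $n^{\delta/3}$ permutations have the same posterior probability as $\pi$, and that probability is at most $n^{-\delta/3}$. Every estimator is therefore correct with probability at most $n^{-\delta/3}+o(1)$. \qed

\end{document}
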